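\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Convergence Proof for Rectangular Matrix Completion\\ via Vanilla Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Liu and Li proved that spectrally initialized gradient descent completes a rectangular low-rank matrix at a linear rate, with no $\ell_{2,\infty}$ projection or penalty, once the sampling rate is of order $\mu^2r^2\kappa^{14}\log n/n$. We give a short proof that uses only the matrix Bernstein inequality and elementary linear algebra. We view the spectral initialization as the limit of a gradient iteration started at the ground truth. A single leave-one-out induction, with a trivial base case and rotation-invariant hypotheses, then covers both the initialization and the descent. The argument also reduces $\kappa^{14}$ to $\kappa^4$ and allows larger step sizes.
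\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix $M\in\R^{n_1\times n_2}$ of rank $r$ given only its entries on a random set $\Omega$. Nuclear norm minimization solves this problem under an incoherence assumption \cite{CR}. For large matrices it is cheaper to run gradient descent on a factored objective, such as
\begin{equation}\label{eq:f}
f(X,Y)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2,
\qquad X\in\R^{n_1\times r},\ Y\in\R^{n_2\times r}.
\end{equation}
Here $p$ is the sampling rate, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

The difficulty in analyzing this method is to keep every row of $X$ and $Y$ small. Zheng and Lafferty \cite{ZL} enforced this by a projection. For positive semidefinite matrices, Ma, Wang, Chi and Chen \cite{MWCC} showed with leave-one-out sequences that no projection is needed. Chen, Liu and Li \cite{CLL} proved the same for \eqref{eq:f}, with a better dependence on the rank and the logarithm.

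The proof in \cite{CLL} has three long parts. The first is a uniform estimate of the Hessian. The second is a row-wise analysis of the initialization, which relies on the Davis--Kahan theorem and the entrywise eigenvector bounds of \cite{AFWZ}. The third is an induction that follows spectral, Frobenius and row-wise errors, together with the change in the optimal rotations at each step. The purpose of this paper is to prove their theorem without this machinery.

\subsection{Our contributions}

We keep the leave-one-out principle. Three changes account for the shorter proof.
\begin{itemize}
\item \emph{The initialization joins the induction.} Deleting one term from the gradient step gives an iteration that leads from the ground truth to the spectral initialization. We run that iteration first and then restore the term. The same estimates apply in both phases, so no eigenvector perturbation theory is needed.
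\item \emph{We bound the rows themselves, rather than their errors.} Row norms do not change under rotation, and they satisfy a one-line energy inequality. We therefore never compare two optimal rotations. All bounds in the induction are constant in time, and the linear rate is deduced afterwards.
\item \emph{One Lipschitz estimate controls the sampling error.} This error is expressed through one small matrix for each row. Lemma~\ref{lem:lip} shows that these matrices are jointly Lipschitz. It replaces the analysis of the sampled Hessian, and it also transfers concentration from the leave-one-out sequences.
\end{itemize}

\subsection{Other related work}

The closest works are \cite{CLL,MWCC}. From them we take the leave-one-out construction, and the use of local contraction to keep the resulting sequences together. Earlier uses of leave-one-out arguments include \cite{EK,ZB,AFWZ}. Starting an auxiliary gradient iteration at the ground truth is a device of \cite{CFMW,CCFMY}, where it serves to study regularized estimators; see also the fictitious iteration in \cite{DC}. We apply it to the spectral initialization and continue the same run into the algorithm.

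The two estimates in Section~\ref{sec:key} also have precedents. The symmetry supplied by an optimal rotation is used in \cite{ZL,MWCC,CLL} and is the basis of \cite{CX}. The operator $\mathcal L$ in the proof of Lemma~\ref{lem:pop} appears in \cite[Section 4.2]{CLL}. Applying the centered sampling matrix to row-wise products, as in Lemma~\ref{lem:lip}, is the idea behind the deterministic sampling inequalities of \cite{BJ,CL}.

Later work has mostly changed the setting. Zhang et al.\ \cite{ZCLPG} remove the second term of \eqref{eq:f}, using a five-part induction and a higher sampling rate. Ma and Fattahi \cite{MF} treat small initialization in the symmetric case. Cui and Xu \cite{CX} treat general losses under local regularity conditions, given a good initial point. Sampling rates linear in $r$ have been obtained for other nonconvex algorithms \cite{CLY,Har}.

\subsection{Notations}

Put $n=n_1+n_2$, and write $\wedge$ and $\vee$ for minimum and maximum. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ denote the spectral norm, the Frobenius norm and the largest Euclidean norm of a row. The entrywise product is $\circ$, and $J$ is a matrix of ones. The $i$-th rows of $Z,Z',W,A$, viewed as column vectors, are $z_i,z_i',w_i,a_i$. For $Z,Z'\in\R^{n\times r}$ let
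\[
\dist(Z,Z')=\min_{R\in\mathsf O(r)}\|Z'R-Z\|_F .
\]
To \emph{rotate} a matrix is to multiply it on the right by an element of the orthogonal group $\mathsf O(r)$. The function $\dist$ is symmetric and obeys the triangle inequality, and $\|Z'\|_{2,\infty}\le\|Z\|_{2,\infty}+\dist(Z,Z')$. If $R$ attains the minimum, the first-order condition says that $Z^\top Z'R$ is symmetric.

\section{Algorithm and Main Results}

\subsection{Gradient descent and spectral initialization}

Each entry belongs to $\Omega$ independently with probability $p$. Let $\widetilde X^0\Sigma^0(\widetilde Y^0)^\top$ be the top-$r$ singular value decomposition of $M^0=p^{-1}\mathcal P_\Omega(M)$. The algorithm starts from $X^0=\widetilde X^0(\Sigma^0)^{1/2}$ and $Y^0=\widetilde Y^0(\Sigma^0)^{1/2}$. It obtains $(X^{t+1},Y^{t+1})$ from $(X,Y)=(X^t,Y^t)$ by a gradient step for \eqref{eq:f}:
\begin{equation}\label{eq:gd}
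\begin{split}
X^{t+1}&=X-\frac\eta p\,\mathcal P_\Omega(XY^\top-M)\,Y-\frac\eta2X(X^\top X-Y^\top Y),\\
Y^{t+1}&=Y-\frac\eta p\,[\mathcal P_\Omega(XY^\top-M)]^\top X-\frac\eta2Y(Y^\top Y-X^\top X).
\end{split}
\end{equation}

\subsection{Main results}

Let $M=\widetilde U\Sigma\widetilde V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Set
\[
U=\widetilde U\Sigma^{1/2},\qquad V=\widetilde V\Sigma^{1/2},\qquad \kappa=\frac{\sigma_1}{\sigma_r},\qquad
\mu=\frac{n_1}r\|\widetilde U\|_{2,\infty}^2\vee\frac{n_2}r\|\widetilde V\|_{2,\infty}^2\ge1 .
\]
As in \cite{CLL}, we assume $1/C_0<n_1/n_2<C_0$ for an absolute constant $C_0$. We also take $n_1\vee n_2\ge2$, so that the logarithm below is positive.

\begin{theorem}\label{thm:main}
There is a constant $C_S$, depending only on $C_0$, with the following property. If
\begin{equation}\label{eq:p}
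p\ge C_S\frac{\mu^2r^2\kappa^4\log(n_1\vee n_2)}{n_1\wedge n_2}
\qquad\text{and}\qquad 0<\eta\le\frac1{2\sigma_1},
\end{equation}
then with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:main}
\min_{R\in\mathsf O(r)}\left\|\begin{bmatrix}X^t\\Y^t\end{bmatrix}R-\begin{bmatrix}U\\V\end{bmatrix}\right\|_F
\le\Big(1-\frac{\eta\sigma_r}2\Big)^t\sqrt{\sigma_r}\qquad\text{for all }0\le t\le n^3 .
\end{equation}
If also $\eta\ge\sigma_r/(1000\sigma_1^2)$, the error at $t=n^3$ is at most $e^{-n^3/C_R}\sqrt{\sigma_r}$, where $C_R=2000\kappa^2$.
\end{theorem}

Theorem 2.1 of \cite{CLL} has $\kappa^{14}$ in place of $\kappa^4$, requires $\eta\le\sigma_r/(200\sigma_1^2)$, and gives the rate $1-0.05\eta\sigma_r$. Its probability and time horizon are the same as ours. It therefore follows from Theorem~\ref{thm:main}, subject to one necessary correction. In its last assertion $C_R$ is called an absolute constant, but substituting the step size into its rate gives $C_R=20000\kappa^2$. Appendix~\ref{app} shows that the assertion is false for every $C_R$ independent of $\kappa$.

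\section{The Leave-one-out Sequences and the Roadmap of Proof}

Replacing $(M,X,Y,\eta)$ by $(M/\sigma_r,X/\sqrt{\sigma_r},Y/\sqrt{\sigma_r},\eta\sigma_r)$, we assume from now on that $\sigma_r=1$ and $\sigma_1=\kappa$. This section states four lemmas and deduces the theorem. The lemmas are proved in Section~\ref{sec:proofs}.

\subsection{Leave-one-out sequences}

For $B\in\R^{n_1\times n_2}$ write $\overline B=\left[\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right]$, so that $\|\overline B\|=\|B\|$. Define
\[
Z^t=\frac1{\sqrt2}\begin{bmatrix}X^t\\Y^t\end{bmatrix},\quad
W=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix},\quad
A=\overline M,\quad
E=2\,\overline{p^{-1}\mathcal P_\Omega(J)-J},\quad
H=E\circ WW^\top=\overline{M^0-M}.
\]
Then $W^\top W=\Sigma$, $AW=W\Sigma$ and $2WW^\top-A=\diag(UU^\top,VV^\top)$. We fix three numbers:
\[
\gamma=\frac1{200},\qquad \eps=\frac1{50\sqrt\kappa},\qquad b=2\kappa\sqrt{\frac{\mu r}{n_1\wedge n_2}} .
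\]
They satisfy
\begin{equation}\label{eq:basic}
\|W\|_{2,\infty}\le b,\qquad \|A\|_{2,\infty}\le b/2,\qquad \kappa|M_{ij}|\le b^2,\qquad \kappa^2r\le nb^2,\qquad b\le\eps .
\end{equation}
The first four inequalities follow from the definition of $\mu$. The last follows from \eqref{eq:p} and $p\le1$ when $C_S$ is large.

For a switch $\theta\in\{0,1\}$ and a step size $0<h\le1/(2\kappa)$, define
\[
\Psi(Z)=Z-h(ZZ^\top-A)Z,\qquad
N(Z)=\big(E\circ(\theta ZZ^\top-WW^\top)\big)Z,\qquad
\Phi=\Psi-hN .
\]
These maps commute with rotations, and $\Psi(W)=W$.

When $(\theta,h)=(1,\eta)$, the iteration \eqref{eq:gd} is exactly $Z^{t+1}=\Phi(Z^t)$. Indeed, the top blocks of $\sqrt2(ZZ^\top-A)Z$ and $\sqrt2N(Z)$ are
\[
(XY^\top-M)Y+\tfrac12X(X^\top X-Y^\top Y)
\quad\text{and}\quad
\big(p^{-1}\mathcal P_\Omega(XY^\top-M)-(XY^\top-M)\big)Y,
\]
and the bottom blocks are analogous. When $\theta=0$, we have $\Phi(Z)=Z-h(ZZ^\top-\overline{M^0})Z$. This is a gradient step for the low-rank approximation problem that defines the initialization.

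Let $\Phi_t$ denote $\Phi$ with
\[
(\theta,h)=\big(0,\tfrac1{2\kappa}\big)\quad\text{for }-n\le t<0,\qquad\qquad
(\theta,h)=(1,\eta)\quad\text{for }t\ge0 .
\]
For $1\le l\le n$, define $N^{(l)}$ and $\Phi_t^{(l)}$ in the same way after setting row $l$ and column $l$ of $E$ to zero. The auxiliary sequence and its leave-one-out versions are
\[
S^{-n}=S^{-n,(l)}=W,\qquad S^{t+1}=\Phi_t(S^t),\qquad S^{t+1,(l)}=\Phi_t^{(l)}(S^{t,(l)}).
\]
By construction, $S^{t,(l)}$ is independent of row $l$ of $E$.

To describe the rows of $N$, put
\[
K_j(Z)=\begin{bmatrix}z_j\\w_j\end{bmatrix}z_j^\top\in\R^{2r\times r},\qquad
\Gamma_i(Z)=\sum_{j=1}^nE_{ij}K_j(Z),\qquad
q_i(Z)=\begin{bmatrix}\theta z_i\\-w_i\end{bmatrix}.
\]
The norm $\|\Gamma_i(Z)\|$ is unchanged when $Z$ is rotated. Directly from the definitions,
\begin{gather}
\text{row $i$ of $N(Z)$ is }\ q_i(Z)^\top\Gamma_i(Z),\label{eq:row}\\
\|q_i(Z)\|\le3b\quad\text{and}\quad\|K_j(Z)\|\le6b^2\qquad\text{if }\|Z\|_{2,\infty}\le2b.\label{eq:size}
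\end{gather}
The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:event}
With probability at least $1-n^{-3}$, we have $b^2\|E\|\le\gamma$, $\kappa\sqrt r\|H\|\le\gamma$, and
\begin{equation}\label{eq:event}
\|\Gamma_l(S^{t,(l)})\|\le\gamma\quad\text{for all $1\le l\le n$ and $-n\le t\le n^3$ such that }\|S^{t,(l)}\|_{2,\infty}\le2b .
\end{equation}
\end{lemma}

All the remaining lemmas are deterministic statements on this event. Since $\|W\|_F\le\sqrt{\kappa r}$, the event implies, for either value of $\theta$,
\begin{equation}\label{eq:drift}
\|\Phi(W)-W\|_F=(1-\theta)h\|HW\|_F\le h\eps/2 .
\end{equation}

\subsection{Local properties of the gradient step}

Call $Z\in\R^{n\times r}$ \emph{regular} if
\[
\dist(Z,W)\le\eps,\qquad\|Z\|_{2,\infty}\le b,\qquad\max_i\|\Gamma_i(Z)\|\le6\gamma .
\]

\begin{lemma}\label{lem:local}
Let $Z$ be regular. Then $\|\Phi(Z)\|_{2,\infty}\le b$, and
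\begin{equation}\label{eq:contract}
\dist(\Phi(Z),\Phi(Z'))\le(1-h/2)\dist(Z,Z')
\end{equation}
whenever $\dist(Z,Z')\le\eps$ and $\|Z'\|_{2,\infty}\le2b$. In particular, \eqref{eq:contract} holds whenever $\dist(Z,Z')\le b$.
\end{lemma}

\subsection{Analysis of the initialization}

At time zero the auxiliary sequence has nearly reached the spectral initialization.

\begin{lemma}\label{lem:init}
We have $\dist(Z^0,W)\le\eps$ and $\dist(Z^0,S^0)\le b$.
\end{lemma}

\subsection{Analysis for the leave-one-out sequences}

\begin{lemma}\label{lem:ind}
For $-n\le t\le n^3$, the matrix $S^t$ is regular and $\max_l\dist(S^t,S^{t,(l)})\le b$.
\end{lemma}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:event}. For $t\ge0$, the sequences $Z^t$ and $S^t$ evolve by the same map. They start within distance $b$ by Lemma~\ref{lem:init}, and $S^t$ is regular by Lemma~\ref{lem:ind}. Hence \eqref{eq:contract} keeps them within distance $b$, and so $\|Z^t\|_{2,\infty}\le2b$ for $0\le t\le n^3$.

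The matrix $W=S^{-n}$ is regular, and it is fixed by $\Phi$ when $\theta=1$. Starting from $\dist(Z^0,W)\le\eps$, we apply \eqref{eq:contract} repeatedly to the pair $(W,Z^t)$ and obtain
\[
\dist(Z^t,W)\le(1-\eta/2)^t\eps,\qquad0\le t\le n^3 .
\]
The left side of \eqref{eq:main} equals $\sqrt2\dist(Z^t,W)$, and $\sqrt2\eps\le1$. This proves \eqref{eq:main}. The last assertion follows from $1-\eta/2\le e^{-\eta/2}$.
\end{proof}

\section{Proofs of the Lemmas}\label{sec:proofs}

\subsection{Key lemmas}\label{sec:key}

We need one estimate for the population step $\Psi$ and one for the sampling error.

\begin{lemma}\label{lem:pop}
If $\dist(Z,W)\le\eps$, then $0.9I\preceq Z^\top Z\preceq2\kappa I$. If moreover $\|Z'-Z\|_F\le\eps$ and $Z^\top Z'$ is symmetric, then
\[
\|\Psi(Z')-\Psi(Z)\|_F\le(1-0.7h)\|Z'-Z\|_F .
\]
\end{lemma}

\begin{proof}
Rotate $Z$ and $Z'$ together so that $\|Z-W\|_F\le\eps$. Both matrices are then within $2\eps$ of $W$. Hence, for $P,Q\in\{Z,Z'\}$,
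\begin{equation}\label{eq:near}
\|PQ^\top-WW^\top\|\vee\|P^\top Q-\Sigma\|\le4\eps\sqrt\kappa+4\eps^2\le0.1 .
\end{equation}
The case $P=Q=Z$ gives the first claim.

Put $D=Z'-Z$. The symmetry of $Z^\top Z'$ gives $Z'^\top Z'-Z^\top Z=(Z+Z')^\top D$. Therefore
\begin{equation}\label{eq:identity}
(Z'Z'^\top-A)Z'-(ZZ^\top-A)Z=\big(Z(Z+Z')^\top-A\big)D+DZ'^\top Z'=\mathcal L(D)+F,
\end{equation}
where $\mathcal L(D)=\diag(UU^\top,VV^\top)D+D\Sigma$, and $\|F\|_F\le0.3\|D\|_F$ by \eqref{eq:near}. The operator $\mathcal L$ is self-adjoint for the Frobenius inner product, with spectrum in $[1,2\kappa]$. Since $2\kappa h\le1$, we have $\|D-h\mathcal L(D)\|_F\le(1-h)\|D\|_F$. The claim follows because $\Psi(Z')-\Psi(Z)=D-h\mathcal L(D)-hF$.
\end{proof}

\begin{lemma}\label{lem:lip}
If $\|Z\|_{2,\infty}\le2b$ and $\|Z'\|_{2,\infty}\le2b$, then
\[
\Big(\sum_i\|\Gamma_i(Z')-\Gamma_i(Z)\|_F^2\Big)^{1/2}\le\frac{5\gamma}b\|Z'-Z\|_F .
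\]
\end{lemma}

\begin{proof}
The two factors of $K_j$ have norms at most $3b$ and $2b$. Changing them one at a time gives $\|K_j(Z')-K_j(Z)\|_F\le5b\|z_j'-z_j\|$. Let $G$ be the matrix whose $j$-th row lists the entries of $K_j(Z')-K_j(Z)$. The left side of the claim is $\|EG\|_F\le5b\|E\|\,\|Z'-Z\|_F$, and $\|E\|\le\gamma/b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}

We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tr}. Let $F_k$ be finitely many independent centered $d_1\times d_2$ random matrices with $\|F_k\|\le L$ and $\|\sum_k\mathbb EF_kF_k^\top\|\vee\|\sum_k\mathbb EF_k^\top F_k\|\le v$. Then
\[
\mathbb P\Big[\Big\|\sum_kF_k\Big\|\ge\gamma\Big]\le(d_1+d_2)\exp\Big(-\frac{\gamma^2/2}{v+L\gamma/3}\Big).
\]
Take $F_k=\xi_kB_k$, where the $\xi_k$ are distinct entries of the upper right block of $E$. They are independent and centered, with $|\xi_k|\le2/p$ and $\mathbb E\xi_k^2\le4/p$. Suppose that $d_1+d_2\le2n$ and that the $B_k$ are fixed matrices with
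\begin{equation}\label{eq:B}
\|B_k\|\le6\sqrt r\,b^2,\qquad\Big\|\sum_kB_kB_k^\top\Big\|\vee\Big\|\sum_kB_k^\top B_k\Big\|\le36nb^4 .
\end{equation}
Since $\sqrt r\le nb^2$, we may take $L=12nb^4/p$ and $v=144nb^4/p$. This gives
\[
\mathbb P\Big[\Big\|\sum_k\xi_kB_k\Big\|\ge\gamma\Big]\le2n\exp\Big(-\frac{\gamma^2p}{300nb^4}\Big)\le n^{-9}.
\]
The last step holds by \eqref{eq:p} for large $C_S$, because $nb^4\le16(1+C_0)\mu^2r^2\kappa^4/(n_1\wedge n_2)$.

Each quantity in the lemma is the norm of such a sum.
\begin{itemize}
\item For $b^2\|E\|$, take $B_{ij}=b^2e_ie_j^\top$ with $i\le n_1$ and $j\le n_2$. The two sums in \eqref{eq:B} are $n_2b^4I$ and $n_1b^4I$.
\item For $\kappa\sqrt r\|H\|$, take $B_{ij}=\frac12\kappa\sqrt rM_{ij}e_ie_j^\top$. By \eqref{eq:basic}, $\|B_{ij}\|\le\sqrt r\,b^2$, and the two sums are diagonal with entries at most $\kappa^2r\|A\|_{2,\infty}^2\le nb^4$.
\item For $\|\Gamma_l(S^{t,(l)})\|$, condition on $S^{t,(l)}$, which is independent of row $l$ of $E$. If $\|S^{t,(l)}\|_{2,\infty}\le2b$, the matrices $B_j=K_j(S^{t,(l)})$ satisfy \eqref{eq:B} by \eqref{eq:size}. Otherwise there is nothing to prove.
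\end{itemize}
A union bound over these $2+n(n^3+n+1)\le n^6$ events completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

\emph{Row norms.} Put $u=Zz_i$. Row $i$ of $\Psi(Z)$, as a column vector, is $z_i-hZ^\top(u-a_i)$. Lemma~\ref{lem:pop} gives $h\|Z\|^2\le1$ and $\|u\|^2\ge0.9\|z_i\|^2$. Hence
\begin{align*}
\|z_i-hZ^\top(u-a_i)\|^2
&\le\|z_i\|^2-2h\langle u,u-a_i\rangle+h\|u-a_i\|^2
=\|z_i\|^2-h\|u\|^2+h\|a_i\|^2\\
&\le(1-0.9h)b^2+hb^2/4\le(1-h/4)^2b^2 .
\end{align*}
By \eqref{eq:row} and \eqref{eq:size}, row $i$ of $N(Z)$ has norm at most $18\gamma b\le b/4$. Thus $\|\Phi(Z)\|_{2,\infty}\le b$.

\emph{Contraction.} Rotate $Z'$ so that $D=Z'-Z$ satisfies $\|D\|_F=\dist(Z,Z')$. Then $Z^\top Z'$ is symmetric. By \eqref{eq:row}, row $i$ of $N(Z')-N(Z)$ is
\[
\big(q_i(Z')-q_i(Z)\big)^\top\Gamma_i(Z)+q_i(Z')^\top\big(\Gamma_i(Z')-\Gamma_i(Z)\big).
\]
We bound the first term by regularity, and the second by \eqref{eq:size} and Lemma~\ref{lem:lip}:
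\begin{equation}\label{eq:Nlip}
\|N(Z')-N(Z)\|_F\le6\gamma\|D\|_F+3b\cdot\frac{5\gamma}b\|D\|_F\le0.2\|D\|_F .
\end{equation}
Together with Lemma~\ref{lem:pop}, this gives $\|\Phi(Z')-\Phi(Z)\|_F\le(1-h/2)\|D\|_F$.\qed

\subsection{Proof of Lemma~\ref{lem:init}}

Take $\theta=0$ and $h=1/(2\kappa)$, and put $\beta=1-h/2$. Let $Q_0=W$ and, for all $s\ge0$,
\[
Q_{s+1}=\Phi(Q_s)=\Psi(Q_s)+hHQ_s=Q_s-h(Q_sQ_s^\top-\overline{M^0})Q_s .
\]
Then $Q_n=S^0$, and the last expression shows that $Q_s^\top Q_{s+1}$ is symmetric. We claim that
\[
\|Q_{s+1}-Q_s\|_F\le(1-\beta)\beta^s\eps .
\]
For $s=0$ this is \eqref{eq:drift}. If it holds up to $s$, then summing gives $\|Q_s-W\|_F\le\eps$, so Lemma~\ref{lem:pop} applies to $(Q_s,Q_{s+1})$. The next difference is therefore at most $1-0.7h+h\|H\|\le\beta$ times the present one. This proves the claim. Consequently $Q_s$ converges to a fixed point $Q$ of $\Phi$, and $\|Q_s-Q\|_F\le\beta^s\eps$. In particular,
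\[
\|W-Q\|_F\le\eps,\qquad\|S^0-Q\|_F\le e^{-n/(4\kappa)}\eps\le4\kappa\eps/n\le b .
\]

It remains to show that $Q$ is a rotation of $Z^0$. Rotate $Q$ so that $\Lambda=Q^\top Q$ is diagonal. The fixed point equation reads $\overline{M^0}Q=Q\Lambda$, and $\Lambda\succeq0.9I$ by Lemma~\ref{lem:pop}. So the columns of $Q\Lambda^{-1/2}$ are $r$ orthonormal eigenvectors of $\overline{M^0}=A+H$, with eigenvalues at least $0.9$. The matrix $A$ has only $r$ positive eigenvalues. By Weyl's inequality, the $(r+1)$-st largest eigenvalue of $A+H$ is thus at most $\|H\|<0.9$.

It follows that $QQ^\top$ is the uniquely determined part of the eigendecomposition of $\overline{M^0}$ belonging to its $r$ largest eigenvalues. Those eigenvalues are the diagonal entries of $\Sigma^0$, with eigenvectors the columns of $\frac1{\sqrt2}\left[\begin{smallmatrix}\widetilde X^0\\\widetilde Y^0\end{smallmatrix}\right]$. Hence $QQ^\top=Z^0(Z^0)^\top$, and so $\dist(Q,Z^0)=0$.\qed

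\subsection{Proof of Lemma~\ref{lem:ind}}

We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\dist(S^t,W)\le\eps,\qquad\|S^t\|_{2,\infty}\le b,\qquad\max_l\dist(S^t,S^{t,(l)})\le b .
\end{equation}
At $t=-n$ all the sequences equal $W$, so \eqref{eq:ind} holds. Assume it at some time $t\le n^3$, and abbreviate $S=S^t$ and $S^{(l)}=S^{t,(l)}$.

\emph{Regularity at time $t$.} By \eqref{eq:ind} we have $\|S^{(l)}\|_{2,\infty}\le2b$, so \eqref{eq:event} gives $\|\Gamma_l(S^{(l)})\|\le\gamma$. Apply Lemma~\ref{lem:lip} to $S$ and the rotation of $S^{(l)}$ closest to it. This yields
\[
\|\Gamma_l(S)\|\le\gamma+\frac{5\gamma}b\dist(S,S^{(l)})\le6\gamma\qquad\text{for every }l .
\]
Thus $S$ is regular.

\emph{The first two bounds at time $t+1$.} Lemma~\ref{lem:local} gives $\|S^{t+1}\|_{2,\infty}\le b$. By \eqref{eq:contract} for the pair $(S,W)$, together with \eqref{eq:drift},
\[
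\dist(S^{t+1},W)\le(1-h/2)\eps+h\eps/2=\eps .
\]

\emph{The third bound at time $t+1$.} Row $l$ of $N(S^{(l)})-N^{(l)}(S^{(l)})$ is $q_l^\top\Gamma_l$, and row $i\ne l$ is $E_{il}\,q_i^\top K_l$, with everything evaluated at $S^{(l)}$. A column of $E$ has norm at most $\|E\|$, so \eqref{eq:size} gives
\[
\|N(S^{(l)})-N^{(l)}(S^{(l)})\|_F\le3b\gamma+18b^3\|E\|\le21\gamma b\le b/2 .
\]
Using \eqref{eq:contract} for the pair $(S,S^{(l)})$, we conclude that
\[
\dist(S^{t+1},S^{t+1,(l)})\le\dist(\Phi_t(S),\Phi_t(S^{(l)}))+\|\Phi_t(S^{(l)})-\Phi_t^{(l)}(S^{(l)})\|_F\le(1-h/2)b+hb/2=b .
\]
This completes the induction.\qed

\section{Discussion}

The leave-one-out sequences have a single task in this proof, which is to keep the matrices $\Gamma_i$ small along the trajectory. Contraction and the bound on the rows then follow deterministically. Because the initialization is reached by a step of the same form, it needs no separate row-wise analysis.

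The factor $\mu^2r^2\kappa^4$ comes from the requirement $p\gtrsim nb^4\log n$ in Lemma~\ref{lem:event}, and we do not claim that it is optimal. Our argument does not decide whether \eqref{eq:gd} succeeds at a sampling rate linear in $r$, as the algorithms of \cite{CLY,Har} do.

\appendix
\section{The Constant $C_R$ Must Depend on $\kappa$}\label{app}

This appendix justifies the correction stated after Theorem~\ref{thm:main}. It is not used in the proof of the theorem.

Fix $\kappa\ge1$, let $k$ be a large odd integer, and let $J_k$ be the $k\times k$ matrix of ones. Take
\[
M=k^{-1}\diag(\kappa J_k,J_k),\qquad p=1/2,\qquad\eta=1/(1000\kappa^2).
\]
Then $n=4k$, $r=2$, $\mu=1$, $\sigma_1=\kappa$ and $\sigma_r=1$. For large $k$, the hypotheses of Theorem~\ref{thm:main} and of \cite[Theorem 2.1]{CLL} both hold. The second diagonal block of $M^0-M$ has entries $\pm1/k$. Hence $k$ of the entries of $(M^0-M)V$ are odd multiples of $k^{-3/2}$, and $\sqrt2\|HW\|_F\ge1/k$.

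Work on the event of Lemma~\ref{lem:event}. For $0\le t\le n^3$, let $Z'$ be the rotation of $Z^t$ closest to $W$. Equations \eqref{eq:identity} and \eqref{eq:Nlip}, with $Z=W$, give
\[
\big\|(\Phi(Z')-Z')-(\Phi(W)-W)\big\|_F\le3\kappa h\dist(Z^t,W).
\]
For $\theta=0$ and $t=0$, the matrix $Z'$ is a fixed point of $\Phi$, so $\dist(Z^0,W)\ge\|HW\|_F/(3\kappa)$. For $(\theta,h)=(1,\eta)$, the left side is $\|Z^{t+1}-Z^t\|_F$, so $\dist(Z^{t+1},W)\ge(1-3\kappa\eta)\dist(Z^t,W)$. With probability at least $1-n^{-3}$, the error at time $n^3$ is therefore at least
\[
\frac1{3\kappa k}\Big(1-\frac3{1000\kappa}\Big)^{n^3}>e^{-n^3/\kappa}
\]
for large $k$. A bound of the form $e^{-n^3/C_R}$ thus requires $C_R>\kappa$.

\end{document}
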